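\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Bin}{\operatorname{Bin}}

\title{Compressed Sensing with Deep Image Prior:\\ Global Convergence at Every Initialization Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study gradient descent on an untrained one-hidden-layer ReLU generator that is fitted to $m$ linear measurements. Van Veen et al.\ proved that the loss tends to zero when the measurement matrix has orthonormal rows, the weights are Gaussian with a variance calibrated to the data, and the width is at least $4.3\times10^{15}\,m$. We show that, at linear width, neither the calibration nor the magnitudes of the initial weights matter. Fix the set of initially active units, of size at least a third of the width. With high probability over the output layer, gradient descent then converges at a dimension-free linear rate for all data and from all initial weights with this active set. This includes trajectories on which half of the active units die, so that linearization around the initial point fails. For the calibrated Gaussian initialization we lower the sufficient width to $44m$, and to $44\kappa^2m$ for measurement matrices with condition number $\kappa$. Finally, we show that gradient descent fails with high probability at width $(4-\epsilon)m$.
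\end{abstract}

\section{Introduction}

In compressed sensing a signal $x^*\in\R^n$ is to be estimated from $m\le n$ noisy linear measurements
\[
y=Ax^*+\xi ,
\]
where the matrix $A\in\R^{m\times n}$ is known. The measurements alone do not determine $x^*$, so a prior is needed. Sparsity is the classical choice, and the range of a trained generative network is a more recent one~\cite{bora}. The Deep Image Prior (DIP) of Ulyanov et al.~\cite{ulyanov} needs no training data. It fixes the input of a generator and adjusts the weights until the output explains the observations.

Van Veen et al.~\cite{vanveen} brought DIP to compressed sensing. Their main theorem says that gradient descent on a one-hidden-layer ReLU generator of width proportional to $m$ fits $y$ exactly, noise included. This is their theoretical reason for stopping early.

That theorem is local. The variance of the output layer is chosen as a function of $\|y\|$ so that the weights barely move, and the width is taken so large that almost no unit changes sign. The reason for this caution is that the generator has a single fixed input. A unit whose pre-activation becomes negative receives no further gradient and is lost for good. If the data are large compared with the initial output, half of the active units are lost in the very first step. It is then unclear whether the losses ever stop. In this paper we prove that they do, whatever the data and the magnitudes of the initial weights. For the original initialization we also determine the required width to within a factor of $11$.

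\textbf{Our Contributions:}
\begin{itemize}
\item In Section~\ref{sec:global} we prove that, at width $Cm$, a single draw of the output layer gives linear convergence for every $y$ and every initial point with a prescribed set of active units. The rate does not depend on the dimensions. The main theorem of~\cite{vanveen} is a special case.
\item In Section~\ref{sec:explicit} we prove that width $44m$ suffices for the initialization of~\cite{vanveen}, whose proof requires $4.3\times10^{15}\,m$. The result extends to every measurement matrix of full row rank, at width $44\kappa^2m$.
\item In Section~\ref{sec:lower} we prove that width about $4m$ is always necessary, and that about $8m$ is necessary at small scales. We also show that the first result is false if nothing is assumed about the conditioning of $A$.
\end{itemize}

\section{Background}

\subsection{Untrained Generators: Guarantees Near Initialization}

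The standard convergence proofs for wide networks show that the Jacobian stays close to its initial value~\cite{du,oymak}, a regime known as lazy training~\cite{chizat}. The work closest to ours is~\cite[Theorem~4.1]{vanveen}, which follows this route and is recalled in Section~\ref{sec:model}.

Later work on DIP carries the same approach to other architectures. Heckel and Soltanolkotabi~\cite{heckel} prove recovery of smooth signals by a two-layer convolutional generator. They use $C_um/\epsilon^8$ channels, where $C_u$ depends on the filter and $\epsilon$ is an accuracy parameter, and an initialization scale proportional to $\|y\|$. Jahn and Jin~\cite{jahn} justify the discrepancy principle for that generator, with a scale tied to the noise level. Buskulic, Qu\'eau and Fadili~\cite{bqf} treat general $A$ and smooth activations under gradient flow. Their width is of order $\kappa^2n(n+m)$, up to a logarithm. Gradient descent is covered in~\cite{bfq}, again at width polynomial in $n$. The survey~\cite{survey} describes this literature, along with a separate line of work on matrix factorization models.

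Several of these papers also bound the recovery error, which we do not address. We know of no earlier guarantee for the generator of~\cite{vanveen} outside the lazy regime, and of no improvement to its width constant.

\subsection{Random Geometry: Tools Used in This Paper}

Our first theorem uses two classical ideas. By the formulas of Crofton and Rice, the expected number of times a spherical curve crosses a random hyperplane is proportional to its length~\cite{santalo}. We need a weighted version for a finite sample of hyperplanes that holds for all curves at once. The second idea is to unroll the cone over a curve into the plane, in order to compare the length of its radial projection with its total curvature. See~\cite{eww} for such a comparison for closed curves.

Our second theorem refines the usual argument that balances distance travelled against decrease of the residual~\cite{oymak}. It relies on Gordon's comparison inequality~\cite{gordon}. Montanari and Zhou~\cite{mz} used that inequality to control all one-dimensional projections of a Gaussian sample, and Wang~\cite{wang} showed that Gaussian frames stay well conditioned under adversarial erasures. The lower bounds are short arguments, two of which rest on Wendel's theorem~\cite{wendel}.

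\section{Model and Algorithm}\label{sec:model}

We use the model of~\cite{vanveen}. Let $\phi(s)=\max(s,0)$, with the convention $\phi'(s)=\mathbb{I}\{s\ge0\}$. The generator is
\[
G(z;W,V)=V\phi(Wz),\qquad z\in\R^k\setminus\{0\},\quad W\in\R^{d\times k},\quad V\in\R^{n\times d}.
\]
The input $z$ is fixed. The output layer $V$ has i.i.d.\ $\N(0,\nu^2)$ entries with $\nu>0$, and it is not trained. We minimize $\mathcal L(W)=\frac12\|AV\phi(Wz)-y\|^2$ by
\begin{equation}\label{eq:gd}
W_{\tau+1}=W_\tau-\eta\nabla\mathcal L(W_\tau),\qquad \eta=\frac{\bar\eta}{\nu^2\|z\|^2d}.
\end{equation}
The residual and the set of active units are
\[
r_\tau=y-AV\phi(W_\tau z),\qquad S_\tau=\{i:(W_\tau z)_i\ge0\}.
\]
We call $W_0$ \emph{Gaussian} if its entries are i.i.d.\ $\N(0,1)$ and independent of $V$.

In this notation, Theorem~4.1 of~\cite{vanveen} assumes that $AA^T=I_m$, that $y$ is fixed, that $W_0$ is Gaussian, and that
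\[
\nu=\nu_y:=\frac{\|y\|}{\sqrt{dm}\,\|z\|},\qquad \bar\eta\le\frac{8}{4m+d},\qquad d\ge Cm .
\]
It concludes that $\|r_\tau\|\le3(1-\bar\eta/64)^\tau\|y\|$ with probability $1-O(e^{-m/2})$. Its proof takes $C=4.3\times10^{15}$.

\section{Theoretical Results}\label{sec:theory}

Throughout, $C$ and $c$ denote positive numerical constants whose values may change from line to line.

\subsection{Convergence for All Data and All Scales}\label{sec:global}

\begin{theorem}\label{thm:global}
Let $AA^T=I_m$, let $\nu>0$ be arbitrary, and let $d\ge Cm$. Fix $S\subset\{1,\dots,d\}$ with $|S|\ge d/3$. With probability at least $1-Ce^{-cd}$ over $V$, the following holds simultaneously for every $y\in\R^m$, every $W_0$ with $S_0=S$, and every $0<\bar\eta\le1/50$. The iterates~\eqref{eq:gd} converge to a global minimizer of $\mathcal L$, and for all $\tau\ge0$,
\[
(1-2\bar\eta)^\tau\|r_0\|\le\|r_\tau\|\le\Big(1-\frac{\bar\eta}{13}\Big)^\tau\|r_0\| .
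\]
\end{theorem}

For a Gaussian $W_0$, the set $S_0$ is independent of $V$ and has at least $d/3$ elements with probability $1-e^{-cd}$. When $\nu=\nu_y$, we also have $\|r_0\|\le3\|y\|$ with high probability~\cite{vanveen}. So Theorem~\ref{thm:global} contains the earlier theorem, apart from the value of $C$, which we have not computed. It also allows the data and the initial pre-activations to have any magnitudes, and these may be chosen after seeing $V$. Only the signs must be fixed in advance. Some such restriction is needed: if only the units with $(V^TA^Ty)_i<0$ are active, then $y$ cannot be fitted.

The two bounds show that reducing the residual by a factor $\epsilon$ takes $\Theta(\bar\eta^{-1}\log(1/\epsilon))$ steps for every target. In particular, no choice of initialization scale keeps this generator from fitting the noise. The admissible step is larger than in~\cite{vanveen} by a factor of order $d$. That gain is the easy part, since it would also follow from a tighter bound on the norm of the Jacobian in their proof.

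The main difficulty is that the Jacobian can change by an amount comparable to its norm. We therefore follow the accumulated residual $\lambda_\tau=r_0+\dots+r_{\tau-1}$. A unit survives, however small its initial value, as long as its column of $AV$ has nonnegative inner product with $\lambda_\tau$. Suppose the direction of $\lambda_\tau$ has travelled a distance $\theta$ on the sphere. We show that these units then retain a fraction of about $\frac12-\frac\theta\pi$ of the initial kernel. Conversely, a lower bound on the kernel limits how fast the residual can turn compared with how fast it shrinks. A potential function closes this loop and gives $\theta<\pi/4$ at all times.

\subsection{An Explicit Width for General Measurement Matrices}\label{sec:explicit}

\begin{theorem}\label{thm:explicit}
Suppose that all $m$ singular values of $A$ lie in $[1/\kappa,1]$. Fix $y\in\R^m$, let $\nu\ge\nu_y$, and let $W_0$ be Gaussian. If
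\[
d\ge44\,\kappa^2m,
\]
then with probability at least $1-Ce^{-cd/\kappa^2}$, for every $0<\bar\eta\le1/50$ and all $\tau\ge0$,
\[
\|r_\tau\|\le\Big(1-\frac{\bar\eta}{600\kappa^2}\Big)^\tau\|r_0\| .
\]
\end{theorem}

The case $\kappa=1$, $\nu=\nu_y$ is the setting of~\cite{vanveen}. After $A$ is normalized, the theorem also covers the i.i.d.\ Gaussian measurement matrices used in their experiments. The proof again lets a constant fraction of the units die. To kill a unit, gradient descent must move it by its whole initial value. We weigh this cost against the damage to the kernel, jointly over all sets of units and all directions of the residual.

\subsection{Necessary Width}\label{sec:lower}

Let $P_{\rm fit}$ be the probability that $\inf_\tau\|r_\tau\|=0$.

\begin{theorem}\label{thm:lower}
Let $W_0$ be Gaussian and fix any $\bar\eta>0$.
\begin{enumerate}
\item[(a)] If $A$ has rank $m$ and $y\ne0$, then $P_{\rm fit}\le\Prob\{\Bin(d,1/4)\ge m\}$ for every $\nu$.
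\item[(b)] If $AA^T=I_m$, $m\ge2$ and $y\neq0$, then $\limsup_{\nu\to0}P_{\rm fit}\le\Prob\{\Bin(d,1/8)\ge m-1\}$.
\item[(c)] For all $m\ge2$ and $\kappa\ge1$, there are a vector $y$ and a matrix $A$ with singular values in $[1/\kappa,1]$ such that $\limsup_{\nu\to0}P_{\rm fit}\le d/\kappa$.
\end{enumerate}
\end{theorem}

By Hoeffding's inequality, (a) gives $P_{\rm fit}\le e^{-\epsilon^2m/32}$ when $d\le(4-\epsilon)m$. So in the setting of~\cite{vanveen}, the smallest ratio $d/m$ beyond which gradient descent succeeds with high probability lies between $4$ and $44$. Part (b) shows that Theorem~\ref{thm:global} needs $C\ge8$. Part (c) shows that it cannot hold for all $A$ with one constant.

\section{Conclusion}

At linear width and with orthonormal measurements, gradient descent on an untrained ReLU generator fits all data from all points of a typical activation region, even though it may lose many units on the way. For the calibrated Gaussian initialization, $44$ units per measurement suffice and about $4$ are necessary. We have not found the exact threshold between these two values. We also leave open whether Theorem~\ref{thm:global} holds for every condition number $\kappa$ at a width $C(\kappa)m$.

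{\small
\begin{thebibliography}{99}
\bibitem{survey} I.~Alkhouri, E.~Bell, A.~Ghosh, S.~Liang, R.~Wang, and S.~Ravishankar. Understanding untrained deep models for inverse problems: Algorithms and theory. arXiv:2502.18612, 2025.
\bibitem{bora} A.~Bora, A.~Jalal, E.~Price, and A.~G. Dimakis. Compressed sensing using generative models. \emph{ICML}, 2017.
\bibitem{bfq} N.~Buskulic, J.~Fadili, and Y.~Qu\'eau. Recovery guarantees of unsupervised neural networks for inverse problems trained with gradient descent. arXiv:2403.05395, 2024.
\bibitem{bqf} N.~Buskulic, Y.~Qu\'eau, and J.~Fadili. Convergence guarantees of overparametrized wide deep inverse prior. arXiv:2303.11265, 2023.
\bibitem{chizat} L.~Chizat, E.~Oyallon, and F.~Bach. On lazy training in differentiable programming. \emph{NeurIPS}, 2019.
\bibitem{du} S.~S. Du, X.~Zhai, B.~P\'oczos, and A.~Singh. Gradient descent provably optimizes over-parameterized neural networks. \emph{ICLR}, 2019.
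\bibitem{eww} T.~Ekholm, B.~White, and D.~Wienholtz. Embeddedness of minimal surfaces with total boundary curvature at most $4\pi$. \emph{Ann.\ of Math.}, 155:209--234, 2002.
\bibitem{gordon} Y.~Gordon. Some inequalities for Gaussian processes and applications. \emph{Israel J.\ Math.}, 50:265--289, 1985.
\bibitem{heckel} R.~Heckel and M.~Soltanolkotabi. Compressive sensing with un-trained neural networks: Gradient descent finds the smoothest approximation. arXiv:2005.03991, 2020.
\bibitem{jahn} T.~Jahn and B.~Jin. Early stopping of untrained convolutional neural networks. arXiv:2402.04610, 2024.
\bibitem{jennrich} R.~I. Jennrich. Asymptotic properties of non-linear least squares estimators. \emph{Ann.\ Math.\ Statist.}, 40:633--643, 1969.
\bibitem{mz} A.~Montanari and K.~Zhou. Overparametrized linear dimensionality reductions: From projection pursuit to two-layer neural networks. arXiv preprint, 2022.
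\bibitem{oymak} S.~Oymak and M.~Soltanolkotabi. Towards moderate overparameterization: Global convergence guarantees for training shallow neural networks. arXiv:1902.04674, 2019.
\bibitem{santalo} L.~A. Santal\'o. \emph{Integral Geometry and Geometric Probability}. Addison-Wesley, 1976.
\bibitem{ulyanov} D.~Ulyanov, A.~Vedaldi, and V.~Lempitsky. Deep image prior. \emph{CVPR}, 2018.
\bibitem{vanveen} D.~Van Veen, A.~Jalal, M.~Soltanolkotabi, E.~Price, S.~Vishwanath, and A.~G. Dimakis. Compressed sensing with deep image prior and learned regularization. arXiv:1806.06438, 2018.
\bibitem{vershynin} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{wang} Y.~Wang. Random matrices and erasure robust frames. arXiv:1403.5969, 2014.
\bibitem{wendel} J.~G. Wendel. A problem in geometric probability. \emph{Math.\ Scand.}, 11:109--111, 1962.
\end{thebibliography}}

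\appendix

\section{Proofs for Section~\ref{sec:theory}: Convergence and Necessary Width}

Section~\ref{sec:notation} fixes notation, and Section~\ref{sec:prelim} rewrites the iteration. Section~\ref{sec:lemmas} states four lemmas, which are proved in Appendix~\ref{sec:lemmaproofs}. The three theorems are then derived from them.

\subsection{Notation}\label{sec:notation}

We write $s_\pm=\max(\pm s,0)$ and apply this entrywise to vectors. For a set $T$ of indices, $\zeta_T$ is the vector $\zeta$ with its entries outside $T$ set to zero. The angle between nonzero vectors is $\angle(\cdot,\cdot)\in[0,\pi]$, and $\preceq$ is the semidefinite order. For nonzero vectors $\lambda_1,\dots,\lambda_\tau$, their \emph{spherical length} is
\[
\theta(\lambda_1,\dots,\lambda_\tau)=\sum_{s=1}^{\tau-1}\angle(\lambda_s,\lambda_{s+1}).
\]

We use three standard facts~\cite{vershynin}. The first is Bernstein's inequality for sub-exponential variables. The second is Gaussian concentration: an $L$-Lipschitz function of a standard Gaussian vector differs from its mean, or from its median, by more than $Lt$ with probability at most $2e^{-ct^2}$. The third is that a standard Gaussian $m\times N$ matrix has norm at most $\sqrt N+\sqrt m+t$, except with probability $2e^{-ct^2}$.

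\subsection{Preliminaries}\label{sec:prelim}

Put $p_\tau=\nu W_\tau z$ and $B=AV/\nu$, and let $b_1,\dots,b_d$ be the columns of $B$. When $A$ has rank $m$, we have $B=\Sigma\Gamma$, where $\Sigma=(AA^T)^{1/2}$ and $\Gamma$ is a standard Gaussian $m\times d$ matrix. Since $\nabla\mathcal L(W_\tau)=-(V^TA^Tr_\tau)_{S_\tau}z^T$, the iteration becomes
\begin{equation}\label{eq:p}
p_{\tau+1}=p_\tau+\frac{\bar\eta}{d}\,(B^Tr_\tau)_{S_\tau},\qquad r_\tau=y-B\phi(p_\tau).
\end{equation}
Inactive coordinates do not move, so $S_{\tau+1}\subset S_\tau$.

Let $\lambda_\tau=\sum_{s<\tau}r_s$. If $i\in S_{\tau-1}$, then $p_{\tau,i}=p_{0,i}+(\bar\eta/d)\,b_i^T\lambda_\tau$. By induction,
\begin{equation}\label{eq:survive}
S_\tau\supset\{i\in S_0:\ b_i^T\lambda_s\ge0\text{ for }1\le s\le\tau\}.
\end{equation}

Let $p(t)$ be the piecewise linear interpolation of the $p_\tau$. Set $u(t)=\phi(p(t))$, $u_0=u(0)$ and $T(t)=\{i:p_i(t)\ge0\}$. For $t\in[\tau,\tau+1]$ we have $S_{\tau+1}\subset T(t)\subset S_\tau$, and for almost every such $t$,
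\begin{equation}\label{eq:udot}
\dot u(t)=\frac{\bar\eta}{d}\,(B^Tr_\tau)_{T(t)} .
\end{equation}
Integrating gives the exact recursion
\begin{equation}\label{eq:r}
r_{\tau+1}=\Big(I-\frac{\bar\eta}{d}K_\tau\Big)r_\tau,\qquad K_\tau=\int_\tau^{\tau+1}\sum_{i\in T(t)}b_ib_i^T\,dt,
\end{equation}
and the kernel $K_\tau$ satisfies
\begin{equation}\label{eq:K}
\sum_{i\in S_{\tau+1}}b_ib_i^T\ \preceq\ K_\tau\ \preceq\ \sum_{i\in S_0}b_ib_i^T .
\end{equation}

\subsection{Lemmas for controlling the surviving units and the residual}\label{sec:lemmas}

In the first two lemmas, $\delta=10^{-3}$.

\begin{lemma}[Kernel of the surviving units]\label{lem:crofton}
Let $b_1,\dots,b_N$ be i.i.d.\ $\N(0,I_m)$ with $N\ge Cm$. With probability at least $1-Ce^{-cN}$, we have $\frac1N\sum_ib_ib_i^T\preceq(1+\delta)I$, and every finite sequence of nonzero vectors $\lambda_1,\dots,\lambda_\tau$ with spherical length $\theta\le\pi/4$ satisfies
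\[
\frac1N\sum_{i=1}^Nb_ib_i^T\,\mathbb I\{b_i^T\lambda_s\ge0\text{ for all }s\}\ \succeq\ \Big(\frac12-\frac\theta\pi-\delta\Big)I .
\]
\end{lemma}

\begin{lemma}[Turning of the accumulated residual]\label{lem:turn}
Let $0<\gamma\le1/50$, $r_0\neq0$ and $r_{\tau+1}=(I-\gamma H_\tau)r_\tau$, where the $H_\tau$ are symmetric and $0\preceq H_\tau\preceq(1+\delta)I$. Put $\lambda_\tau=\sum_{s<\tau}r_s$, and put $\theta_\tau=\theta(\lambda_1,\dots,\lambda_\tau)$ when these vectors are nonzero. Suppose that
\begin{equation}\label{eq:hyp}
H_\tau\succeq\Big(\frac12-\frac{\theta_{\tau+1}}\pi-\delta\Big)I
\end{equation}
whenever $\theta_{\tau+1}$ is defined and is at most $\pi/4$. Then $\lambda_\tau\ne0$ and $\theta_\tau<\pi/4$ for all $\tau\ge1$.
\end{lemma}

In the next two lemmas, $\Gamma$ is a standard Gaussian $m\times d$ matrix, $p_0\sim\N(0,I_d)$ is independent of $\Gamma$, $u_0=\phi(p_0)$ and $S_0=\{i:p_{0,i}\ge0\}$.

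\begin{lemma}[Cost of erasing units]\label{lem:erase}
With probability at least $1-Ce^{-cd}$, every unit vector $v\in\R^m$ and every $T\subset\{1,\dots,d\}$ satisfy
\[
\tfrac45\big\|((\Gamma^Tv)_T)_+\big\|+\tfrac35\big\|((\Gamma^Tv)_T)_-\big\|+\big\|(u_0)_{T^c}\big\|\ \ge\ 0.596\sqrt d-\sqrt m .
\]
\end{lemma}

\begin{lemma}[Initial kernel and residual]\label{lem:init}
Fix $\Sigma$ and $y$ with $\|\Sigma\|\le1$ and $\|y\|^2\le dm$. Let $B=\Sigma\Gamma$, $\kappa\ge1$ and $d\ge44\kappa^2m$. With probability at least $1-Ce^{-cd/\kappa^2}$,
\[
\sum_{i\in S_0}b_ib_i^T\preceq dI\qquad\text{and}\qquad \kappa\|y-Bu_0\|\le0.185\,d .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:global}}

Here $\Sigma=I$. Let $N=|S|$, and suppose that the event of Lemma~\ref{lem:crofton} holds for $(b_i)_{i\in S}$. This event does not depend on $y$, $W_0$ or $\bar\eta$. If $r_0=0$ the iterates do not move, so assume $r_0\neq0$.

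Set $H_\tau=K_\tau/N$ and $\gamma=\bar\eta N/d\in[\bar\eta/3,\bar\eta]$. By~\eqref{eq:r}, $r_{\tau+1}=(I-\gamma H_\tau)r_\tau$. By~\eqref{eq:survive}, \eqref{eq:K} and Lemma~\ref{lem:crofton}, the hypotheses of Lemma~\ref{lem:turn} hold. Hence $\theta_\tau<\pi/4$ for all $\tau$, and~\eqref{eq:hyp} gives
\[
0.249\,I\preceq H_\tau\preceq1.001\,I\qquad\text{for all }\tau .
\]
Since $0.249/3>1/13$, both bounds on $\|r_\tau\|$ follow. The increments $\|W_{\tau+1}-W_\tau\|\le\eta\|AV\|\|z\|\|r_\tau\|$ are summable. So $W_\tau$ converges, and its limit has zero loss. \qed

\subsection{Proof of Theorem~\ref{thm:explicit}}

Dividing $p_\tau$, $r_\tau$ and $y$ by $\nu\|z\|$ leaves~\eqref{eq:p} unchanged. We may therefore assume that $p_0\sim\N(0,I_d)$ and, because $\nu\ge\nu_y$, that $\|y\|^2\le dm$. Suppose that the events of Lemmas~\ref{lem:erase} and~\ref{lem:init} hold and that $r_0\neq0$. Then $K_\tau\preceq dI$, so every $r_\tau$ is nonzero.

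Let $a=0.445\sqrt d$. Since $m\le d/44$, we have $a\le0.596\sqrt d-\sqrt m$. Define
\[
\ell(t)=\|(u(t)-u_0)_-\|,\qquad D(t)=\|(u_0)_{T(t)^c}\|,\qquad \Phi(\ell)=\int_0^\ell\sqrt{(a^2-s^2)_+}\,ds .
\]
The coordinates outside $T(t)$ contribute exactly $D^2$ to $\ell^2$, and they do not move. Thus $D\le\ell$. Applying Cauchy--Schwarz to the other coordinates gives
\[
\ell\,\dot\ell\le\sqrt{\ell^2-D^2}\,\|(\dot u)_-\|\qquad\text{almost everywhere}.
\]
For $0<\ell<a$, Cauchy--Schwarz in $\R^2$ gives $\sqrt{a^2-\ell^2}\sqrt{1-D^2/\ell^2}+D\le a$. On the set where $\ell=0$ or $\ell\ge a$, the derivative of $\Phi(\ell(t))$ vanishes almost everywhere. Hence, almost everywhere,
\begin{equation}\label{eq:Phi1}
\frac{d}{dt}\Phi(\ell(t))\le(a-D)_+\,\|(\dot u)_-\| .
\end{equation}

Take $t\in[\tau,\tau+1]$ and $v=\Sigma r_\tau/\|\Sigma r_\tau\|$. Let $P$ and $M$ be the norms of the positive and negative parts of $(\Gamma^Tv)_{T(t)}$. Lemma~\ref{lem:erase} gives $(a-D)_+\le\frac45P+\frac35M$, and~\eqref{eq:udot} gives $\|(\dot u)_-\|=(\bar\eta/d)\|\Sigma r_\tau\|M$. Also $M(4P+3M)\le4(P^2+M^2)$, because $(2P-M)^2\ge0$. Substituting into~\eqref{eq:Phi1} and using $\|\Sigma r_\tau\|\ge\|r_\tau\|/\kappa$, we get
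\[
\frac{d}{dt}\Phi(\ell(t))\le\frac{4\bar\eta}{5d}\,\|\Sigma r_\tau\|(P^2+M^2)\le\frac{4\kappa\bar\eta}{5d}\,\frac{\|(B^Tr_\tau)_{T(t)}\|^2}{\|r_\tau\|}.
\]
Integrating over one step yields
\begin{equation}\label{eq:Phi2}
\Phi(\ell(\tau+1))-\Phi(\ell(\tau))\le\frac{4\kappa\bar\eta}{5d}\,\frac{r_\tau^TK_\tau r_\tau}{\|r_\tau\|}.
\end{equation}

On the other hand, \eqref{eq:r} and $0\preceq K_\tau\preceq dI$ imply
\[
2\|r_\tau\|\big(\|r_\tau\|-\|r_{\tau+1}\|\big)\ge\|r_\tau\|^2-\|r_{\tau+1}\|^2\ge(2-\bar\eta)\frac{\bar\eta}{d}\,r_\tau^TK_\tau r_\tau .
\]
We combine this with~\eqref{eq:Phi2} and sum over the steps. By Lemma~\ref{lem:init}, for every $\tau$,
\[
\Phi(\ell(\tau))\le\frac45\cdot\frac{\kappa\|r_0\|}{0.99}<0.1495\,d .
\]
But
\[
\Phi(0.9a)=\frac{a^2}2\big(\arcsin0.9+0.9\sqrt{0.19}\big)>0.756\,a^2>0.1497\,d .
\]
So $D(\tau)\le\ell(\tau)<0.9a$ for every $\tau$.

Now apply Lemma~\ref{lem:erase} with $T=S_{\tau+1}$ and an arbitrary unit vector $v$. Since $\frac45P+\frac35M\le\sqrt{P^2+M^2}$, it gives $\|(\Gamma^Tv)_{S_{\tau+1}}\|\ge0.1a$. By~\eqref{eq:K},
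\[
\frac{d}{600\kappa^2}\,I\preceq\frac{a^2}{100\kappa^2}\,I\preceq K_\tau\preceq dI ,
\]
and the theorem follows from~\eqref{eq:r}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

Wendel's theorem~\cite{wendel} states that the convex hull of $N\ge1$ independent standard Gaussian vectors in $\R^j$ contains the origin with probability $\Prob\{\Bin(N-1,1/2)\ge j\}$.

From time $s$ on, $B\phi(p_\tau)$ lies in the closed convex cone generated by $(b_i)_{i\in S_s}$. If $y$ is outside this cone, the residuals from time $s$ on are bounded away from zero. No earlier residual can vanish either, since the iteration would then have stopped. So $\inf_\tau\|r_\tau\|=0$ forces $y$ to lie in this cone for every $s$.

(a) We need $\Sigma^{-1}y$ to lie in the cone of the $N=|S_0|$ active columns of $\Gamma$. By rotation invariance, the probability of this event does not change if $\Sigma^{-1}y$ is replaced by $-g$, with $g$ an independent standard Gaussian vector. The event then puts the origin in the convex hull of $N+1$ Gaussian vectors. Given $N$, its probability is therefore at most $\Prob\{\Bin(N,1/2)\ge m\}$. Averaging over $N\sim\Bin(d,1/2)$ proves (a).

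(b) The law of $(B,W_0)$ does not depend on $\nu$, so we fix this pair and let $\nu\to0$. By~\eqref{eq:p}, $p_1\to(\bar\eta/d)(B^Ty)_{S_0}$. Hence, with probability tending to one,
\begin{equation}\label{eq:S1}
S_1=S':=\{i\in S_0:b_i^Ty>0\}.
\end{equation}
Here $|S'|\sim\Bin(d,1/4)$. If $y$ lies in the cone of $(b_i)_{i\in S'}$, then the origin lies in the convex hull of the projections of these vectors onto $y^\perp$. The projections are standard Gaussian in dimension $m-1$ and independent of $S'$. Given $S'$, the probability is thus at most $\Prob\{\Bin(|S'|,1/2)\ge m-1\}$. Averaging proves (b).

(c) Let $A$ consist of the first $m$ rows of $I_n$, with the second row divided by $\kappa$, and let $y=e_1+e_2$. The argument for~\eqref{eq:S1} still applies. For each $i$,
\[
\Prob\{|b_{i,2}|\ge|b_{i,1}|\}=\frac2\pi\arctan\frac1\kappa\le\frac1\kappa .
\]
If none of these $d$ events occurs, then $b_{i,1}>b_{i,2}$ for every $i\in S'$. Every nonzero vector in the cone of $(b_i)_{i\in S'}$ then has first coordinate larger than its second, and this excludes $y$. \qed

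\section{Proofs of the Lemmas on the Surviving Units and the Residual}\label{sec:lemmaproofs}

\subsection{Proof of Lemma~\ref{lem:crofton}}

We use a standard uniform law of large numbers, and include its proof.

\begin{lemma}\label{lem:uniform}
Let $\epsilon>0$, and let $F:\R^3\to\R$ satisfy $|F(s)-F(s')|\le L(1+\|s\|+\|s'\|)\|s-s'\|$. There are $C',c'>0$, depending only on $F$ and $\epsilon$, with the following property. If $N\ge C'm$, then with probability at least $1-C'e^{-c'N}$, every $U\in\R^{m\times3}$ with unit columns satisfies
\[
\Big|\frac1N\sum_{i=1}^NF(U^Tb_i)-\E F(U^Tb_1)\Big|\le\epsilon .
\]
\end{lemma}

\begin{proof}
Except with probability $2e^{-cN}$, the matrix with columns $b_i$ has norm at most $3\sqrt N$. By Cauchy--Schwarz, the empirical mean is then $35L$-Lipschitz in $U$ for the Frobenius norm. The same is true of the expectation. It is therefore enough to obtain accuracy $\epsilon/2$ on a net of radius $\epsilon/(140L)$, and there is such a net with at most $e^{C_1m}$ points. Since $F$ grows at most quadratically, the sub-exponential norm of $F(U^Tb_1)$ is bounded in terms of $F$ alone. By Bernstein's inequality, each point of the net fails with probability at most $2e^{-c_1N}$. The constants $C_1,c_1$ depend only on $F$ and $\epsilon$, so a union bound completes the proof.
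\end{proof}

Fix $\epsilon>0$ with $6\epsilon+\sqrt{3\epsilon}\le\delta$. Let $q(s)=\min(s^2,1/\epsilon)$. Let $\chi$ be a smooth nondecreasing function that equals $0$ on $(-\infty,0]$ and $1$ on $[\epsilon,\infty)$. We apply Lemma~\ref{lem:uniform} to
\[
F_0(s)=s_1^2,\qquad F_1(s)=q(s_1)\chi(s_2),\qquad F_2(s)=q(s_1)\chi'(s_2)(s_3)_- ,
\]
and work on the intersection of the three events. The function $F_0$ gives the upper bound in Lemma~\ref{lem:crofton}.

For the lower bound, join the successive points $\lambda_s/\|\lambda_s\|$ by shortest arcs of great circles. This gives a piecewise smooth curve $\sigma:[0,\theta]\to\R^m$, parametrized by arc length. The vectors $\sigma(t)$ and $\dot\sigma(t)$ are orthonormal for all but finitely many $t$. For any $b\in\R^m$,
\[
\mathbb I\{b^T\lambda_s\ge0\ \forall s\}\ge\min_t\chi(b^T\sigma(t))\ge\chi(b^T\sigma(0))-\int_0^\theta\chi'(b^T\sigma(t))\,(b^T\dot\sigma(t))_-\,dt .
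\]
Let $v$ be a unit vector. Multiply this inequality by $q(b^Tv)\le(b^Tv)^2$ and average over $b=b_1,\dots,b_N$. Using the uniform bounds for $F_1$ and $F_2$, we obtain
\begin{equation}\label{eq:crofton}
\begin{split}
\frac1N\sum_i(b_i^Tv)^2\,\mathbb I\{b_i^T\lambda_s\ge0\ \forall s\}\ \ge{}&\ \E\big[q(b^Tv)\chi(b^T\sigma(0))\big]-\epsilon\\
&-\int_0^\theta\Big(\E\big[q(b^Tv)\chi'(b^T\sigma)(b^T\dot\sigma)_-\big]+\epsilon\Big)dt,
\end{split}
\end{equation}
where the expectations are over a fresh $b\sim\N(0,I_m)$.

We first bound the leading term. The symmetry $b\mapsto-b$ gives $\E[(b^Tv)^2\,\mathbb I\{b^T\sigma(0)>0\}]=\frac12$. Moreover,
\[
q(s_1)\chi(s_2)\ge s_1^2\,\mathbb I\{s_2>0\}-s_1^2\,\mathbb I\{0<s_2<\epsilon\}-\epsilon s_1^4 .
\]
By Cauchy--Schwarz, the first expectation in~\eqref{eq:crofton} is at least $\frac12-\sqrt{3\epsilon}-3\epsilon$.

For the integrand, write $b^Tv=a_1g_1+a_2g_2+a_3g_3$. Here $g_1=b^T\sigma$, $g_2=b^T\dot\sigma$ and $g_3$ are independent standard Gaussians, and $a_1^2+a_2^2+a_3^2=1$. For $0\le s\le\epsilon$,
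\[
\E\big[(a_1s+a_2g_2+a_3g_3)^2(g_2)_-\big]=\frac{a_1^2s^2+2a_2^2+a_3^2}{\sqrt{2\pi}}-a_1a_2s\le\frac2{\sqrt{2\pi}}+\epsilon .
\]
The function $\chi'$ is nonnegative, is supported on $[0,\epsilon]$, and has integral $1$. The density of $g_1$ is at most $1/\sqrt{2\pi}$. So the second expectation in~\eqref{eq:crofton} is at most $1/\pi+\epsilon$.

Since $\theta\le1$, the right side of~\eqref{eq:crofton} is at least $\frac12-\frac\theta\pi-6\epsilon-\sqrt{3\epsilon}\ge\frac12-\frac\theta\pi-\delta$. \qed

\subsection{Proof of Lemma~\ref{lem:turn}}

We begin with an inequality in one variable.

\begin{lemma}\label{lem:scalar}
For $\psi\ge0$, let $\mu(\psi)=\frac12-\frac1\pi\min(\psi,\frac\pi4)$. Then
\[
f(\psi):=\sin\Big(\psi-\frac\pi4\Big)+\frac43\Big[(1-\mu(\psi))\sqrt{1+\psi^2}-(1+\mu(\psi))\,\psi\Big]\le-0.03 .
\]
\end{lemma}

\begin{proof}
On $[0,\pi/4]$ the sine term is convex. The bracket equals $(\frac12+\frac\psi\pi)\sqrt{1+\psi^2}-\frac32\psi+\frac{\psi^2}\pi$, which is also convex. So it suffices to check the endpoints:
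\[
f(0)=\frac23-\frac1{\sqrt2}<-0.04,\qquad f\Big(\frac\pi4\Big)=\sqrt{1+\frac{\pi^2}{16}}-\frac{5\pi}{12}<-0.037 .
\]

For $\psi\ge\pi/4$ we have $f(\psi)=\sin(\psi-\frac\pi4)+\sqrt{1+\psi^2}-\frac53\psi$. If $\psi\ge2$, this is at most $1+\sqrt5-\frac{10}3<-0.09$.

On $[\pi/4,2]$, the second derivative $(1+\psi^2)^{-3/2}-\sin(\psi-\frac\pi4)$ is decreasing. It is positive at $\pi/4$ and negative at $1.3$. Thus, for some $\psi^*<1.3$, the function $f$ is convex on $[\pi/4,\psi^*]$ and concave on $[\psi^*,2]$. Direct evaluation gives $f(1.3)<-0.034$ and $|f'(1.3)|<0.004$. The tangent line at $1.3$ then gives $f\le-0.034+0.004\cdot0.7<-0.03$ on $[\psi^*,2]$. Convexity extends the bound to $[\pi/4,\psi^*]$.
\end{proof}

Each matrix $I-\gamma H_\tau$ is invertible, so $r_\tau\neq0$. Set $\theta_0=\psi_0=0$, and for $\tau\ge1$ set $\psi_\tau=\theta_\tau+\angle(\lambda_\tau,r_\tau)$. Our potential is
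\[
E_\tau=\gamma\|\lambda_\tau\|\sin\Big(\theta_\tau-\frac\pi4\Big)+\frac83\|r_\tau\|\,\psi_\tau .
\]
We prove by induction that $\lambda_1,\dots,\lambda_\tau$ are nonzero, $\theta_\tau<\pi/4$, and $E_\tau\le0$. This holds for $\tau=0$, where $E_0=0$. Assume it for $\tau$, and write $\psi=\psi_\tau\in[0,5\pi/4)$.

\textbf{The spherical length stays below $\pi/4$.} The complex numbers $\|\lambda_\tau\|e^{\mathrm i\theta_\tau}$ and $\|r_\tau\|e^{\mathrm i\psi}$ have the same lengths and the same inner product as $\lambda_\tau$ and $r_\tau$. Their sum $Z$ therefore has modulus $\|\lambda_{\tau+1}\|$. Since $E_\tau\le0$,
\[
\gamma\operatorname{Im}\big(e^{-\mathrm i\pi/4}Z\big)\le\|r_\tau\|\Big(\gamma\sin\Big(\psi-\frac\pi4\Big)-\frac83\psi\Big)<0 .
\]
In particular $\lambda_{\tau+1}\neq0$. For $\tau\ge1$, the vector $\lambda_{\tau+1}=\lambda_\tau+r_\tau$ splits the angle between $\lambda_\tau$ and $r_\tau$. Hence
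\begin{equation}\label{eq:unroll}
Z=\|\lambda_{\tau+1}\|e^{\mathrm i\theta_{\tau+1}},\qquad \theta_{\tau+1}+\angle(\lambda_{\tau+1},r_\tau)=\psi .
\end{equation}
Both identities are immediate for $\tau=0$. Now $0\le\theta_{\tau+1}\le\psi<5\pi/4$ and $\sin(\theta_{\tau+1}-\pi/4)<0$, so $\theta_{\tau+1}<\pi/4$.

\textbf{The potential does not increase.} Let $\mu=\mu(\psi)\in[\frac14,\frac12]$. Because $\theta_{\tau+1}\le\min(\psi,\pi/4)$, hypothesis~\eqref{eq:hyp} gives $(\mu-\delta)I\preceq H_\tau\preceq(1+\delta)I$. Let $e=r_\tau/\|r_\tau\|$, $h=e^TH_\tau e$ and $\rho=\|H_\tau e-he\|$. Then
\[
\Big(h-\frac{1+\mu}2\Big)^2+\rho^2=\Big\|\Big(H_\tau-\frac{1+\mu}2I\Big)e\Big\|^2\le\Big(\frac{1-\mu}2+\delta\Big)^2 .
\]
So $\rho\le0.376$, and by Cauchy--Schwarz,
\begin{equation}\label{eq:disc}
\rho-\psi h\le\Big(\frac{1-\mu}2+\delta\Big)\sqrt{1+\psi^2}-\frac{1+\mu}2\,\psi .
\end{equation}

Let $\alpha=\angle(r_\tau,r_{\tau+1})$. This angle is acute, and
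\[
\tan\alpha=\frac{\gamma\rho}{1-\gamma h}\le0.4\gamma,\qquad \|r_{\tau+1}\|=\|r_\tau\|\frac{1-\gamma h}{\cos\alpha},\qquad\frac1{\cos\alpha}\le1+0.08\gamma^2 .
\]
By~\eqref{eq:unroll} and the triangle inequality for angles, $\psi_{\tau+1}\le\psi+\alpha\le\psi+\tan\alpha$. Since $0\le\psi(1-\gamma h)+\gamma\rho\le4$, it follows that
\begin{equation}\label{eq:second}
\|r_{\tau+1}\|\psi_{\tau+1}\le\|r_\tau\|\,\frac{\psi(1-\gamma h)+\gamma\rho}{\cos\alpha}\le\|r_\tau\|\big(\psi+\gamma(\rho-\psi h)+0.32\gamma^2\big).
\end{equation}
By~\eqref{eq:unroll}, the first term of the potential changes by exactly $\gamma\|r_\tau\|\sin(\psi-\pi/4)$. We bound the change in the second term by~\eqref{eq:second} and~\eqref{eq:disc}, using $\sqrt{1+\psi^2}\le4.1$. Together with Lemma~\ref{lem:scalar}, this gives
\[
E_{\tau+1}-E_\tau\le\gamma\|r_\tau\|\Big(f(\psi)+\frac83(4.1\delta+0.32\gamma)\Big)\le\gamma\|r_\tau\|(-0.03+0.028)<0 .
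\]
This completes the induction. \qed

\subsection{Proof of Lemma~\ref{lem:erase}}

We use the following comparison theorem.

\begin{theorem}[Gordon~\cite{gordon}]\label{thm:gordon}
Let $(X_{ij})$ and $(Y_{ij})$ be finite centered Gaussian arrays. Suppose that $\E X_{ij}X_{ij'}=\E Y_{ij}Y_{ij'}$ for all $i,j,j'$, and that $\E X_{ij}X_{i'j'}\ge\E Y_{ij}Y_{i'j'}$ whenever $i\ne i'$. Then for all real numbers $t_i$,
\[
\Prob\Big\{\max_jX_{ij}\ge t_i\text{ for all }i\Big\}\ge\Prob\Big\{\max_jY_{ij}\ge t_i\text{ for all }i\Big\}.
\]
\end{theorem}

For $\zeta\in\R^d$, define
\[
\Psi(\zeta)=\min_T\Big\{\tfrac45\|(\zeta_T)_+\|+\tfrac35\|(\zeta_T)_-\|+\|(u_0)_{T^c}\|\Big\}.
\]
We must bound $\min_{\|v\|=1}\Psi(\Gamma^Tv)$ from below.

\textbf{Reduction to one Gaussian vector.} Let $\mathcal W_T$ be the compact set of vectors $w$ supported on $T$ with $\|w_+\|\le\frac45$ and $\|w_-\|\le\frac35$. These vectors have norm at most $1$, and
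\[
\max_{w\in\mathcal W_T}\zeta^Tw=\tfrac45\|(\zeta_T)_+\|+\tfrac35\|(\zeta_T)_-\| .
\]
Let $g_0\in\R$, $g\in\R^d$ and $h\in\R^m$ be standard Gaussian, independent of each other and of $(\Gamma,p_0)$. With rows indexed by $(v,T)$ and columns by $w\in\mathcal W_T$, put
\[
X=v^T\Gamma w+\|w\|g_0,\qquad Y=g^Tw+\|w\|\,h^Tv .
\]
The covariance of $X$ minus that of $Y$ is $(1-v^Tv')(\|w\|\|w'\|-w^Tw')$. This is nonnegative, and it vanishes when $v=v'$.

Condition on $u_0$ and apply Theorem~\ref{thm:gordon} on finite nets, with thresholds $t-\|(u_0)_{T^c}\|$. Then let the nets become dense. Since $\|w\|\le1$, we obtain for all $t'<t$
\begin{equation}\label{eq:gordon}
\Prob\Big\{\min_{\|v\|=1}\Psi(\Gamma^Tv)+|g_0|\ge t'\Big\}\ge\Prob\big\{\Psi(g)-\|h\|\ge t\big\}.
\end{equation}

\textbf{The typical value of $\Psi(g)$.} Let $I_\pm=\{i:\pm g_i>0,\ p_{0,i}>0\}$ and
\[
\Psi_\pm=\min_{T\subset I_\pm}\big\{\|g_T\|+\|(u_0)_{I_\pm\setminus T}\|\big\}.
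\]
By Cauchy--Schwarz, $\|(u_0)_{T^c}\|\ge\frac45\|(u_0)_{I_+\setminus T}\|+\frac35\|(u_0)_{I_-\setminus T}\|$. Hence $\Psi(g)\ge\frac45\Psi_++\frac35\Psi_-$.

For $s,s'\ge0$ we have $(s+s')^2=\inf_{0<\omega<\pi/2}(s^2/\sin^2\omega+s'^2/\cos^2\omega)$. Exchanging the two minimizations gives
\[
\Psi_\pm^2=\inf_{0<\omega<\pi/2}\ \sum_{i=1}^d\mathbb I\{i\in I_\pm\}\min\Big(\frac{g_i^2}{\sin^2\omega},\frac{p_{0,i}^2}{\cos^2\omega}\Big).
\]
The summands are i.i.d. Passing to polar coordinates for $(g_i,p_{0,i})$ shows that their mean is $\frac1\pi\big(J(\omega)+J(\frac\pi2-\omega)\big)$, where
\[
J(\omega)=\frac1{\sin^2\omega}\int_0^\omega\sin^2\varphi\,d\varphi=-\frac12\,\frac{d}{d\omega}(\omega\cot\omega).
\]
The Taylor series of $1-\omega\cot\omega$ has nonnegative coefficients and radius of convergence $\pi$. So $J$ is convex on $(0,\pi/2)$, and the mean is at least $\frac2\pi J(\frac\pi4)=\frac12-\frac1\pi$.

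Each summand extends continuously to $\omega\in[0,\pi/2]$ and is bounded by $2(g_i^2+p_{0,i}^2)$. Averages of i.i.d.\ continuous functions on a compact set, with an integrable envelope, converge uniformly to their mean almost surely~\cite{jennrich}. Therefore, almost surely,
\[
\liminf_{d\to\infty}\frac{\Psi(g)}{\sqrt d}\ge\frac75\sqrt{\frac12-\frac1\pi}>0.5967 .
\]

\textbf{Concentration.} The law of $\Psi(g)$ depends only on $d$. By the last display, its median is at least $0.5966\sqrt d$ once $d$ exceeds a numerical constant. It is also a $\sqrt2$-Lipschitz function of $(g,p_0)$. So with probability at least $1-Ce^{-cd}$,
\[
\Psi(g)\ge0.5965\sqrt d,\qquad\|h\|\le\sqrt m+0.0002\sqrt d,\qquad|g_0|\le0.0002\sqrt d .
\]
Smaller values of $d$ are absorbed into $C$. The lemma follows from~\eqref{eq:gordon} with $t=0.5963\sqrt d-\sqrt m$ and $t'=0.5962\sqrt d-\sqrt m$. \qed

\subsection{Proof of Lemma~\ref{lem:init}}

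Both $|S_0|$ and $\|u_0\|^2$ have mean $d/2$. By Bernstein's inequality, both are at most $0.501d$ except with probability $Ce^{-cd}$. We condition on such a $p_0$.

Except with probability $2e^{-cd}$, the submatrix of $\Gamma$ with columns in $S_0$ has norm at most $(\sqrt{0.501}+44^{-1/2}+0.1)\sqrt d<\sqrt d$. Since $\|\Sigma\|\le1$, this proves the first claim.

Next, $\Gamma u_0=\|u_0\|h$ with $h\sim\N(0,I_m)$. Thus $\|y-Bu_0\|$ is a $\sqrt d$-Lipschitz function of $h$, and its second moment is
\[
\|y\|^2+\|u_0\|^2\|\Sigma\|_F^2\le1.501\,dm .
\]
By Gaussian concentration, except with probability $2e^{-cd/\kappa^2}$,
\[
\kappa\|y-Bu_0\|\le\kappa\sqrt{1.501\,dm}+10^{-4}d\le\Big(\sqrt{1.501/44}+10^{-4}\Big)d<0.185\,d .
\]
This proves the second claim. \qed

\end{document}
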